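# Quickshift++: An Elementary Proof of Cluster Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Jiang, Jang and Kpotufe that Quickshift++ correctly clusters the interiors of attraction regions. Chernoff's inequality and compactness take the place of VC theory and convergence rates. The proof allows smaller $k$, and for all but countably many $\beta$ it needs neither of the original level-set assumptions. The printed statement also admits two degenerate cases. We exclude these and show by counterexample that it can fail in each.

## 1. Introduction

Quick Shift (Vedaldi & Soatto, 2008) clusters a sample by linking each point to the nearest point of higher estimated density. Quickshift++ (Jiang, Jang & Kpotufe, 2018, henceforth JJK) first estimates locally dense regions called *cluster-cores*, and follows the links only until one of them is reached. The main theorem of JJK, their Theorem 2, says that if the cores are estimated accurately, then every sample well inside the attraction region of a core is assigned to that core.

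The difficulty is that the links have no length limit, so a link might jump across a valley. To rule this out, JJK use three ingredients:

- a uniform lower bound on the volume of balls intersected with level sets, asserted without proof;
- a VC inequality, which puts a sample in each such set;
- a uniform convergence rate for the $k$-NN density estimator.

Two observations make these unnecessary. First, an attraction region has no local maximum outside its core, because gradient ascent does not move from a local maximum. Compactness then gives a uniformly higher point nearby. Second, wherever the $k$-NN estimate is bounded below, there is a sample close by, by the definition of the estimate. Thus the only probabilistic fact needed is uniform consistency on compact sets, which we prove in a few lines.

Our statement has two provisos that JJK do not print: $k=o(n)$, and the boundary of each core has volume zero. The first is used tacitly in their proof. The second is needed for at most countably many values of $\beta$. Section 5 shows that **the theorem is false if either proviso is dropped**. That section plays no part in the proof, which is in Section 4.1.

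## 2. Related Works and Contributions

The closest work is JJK, together with Jiang (2017), who showed that a Quick Shift path with short links cannot cross a wide and deep valley. The second step of our proof is their valley argument, arranged as an induction. Our contribution is a simpler proof that the links are short.

JJK obtain their probabilistic lemmas from Dasgupta & Kpotufe (2014) and Chaudhuri & Dasgupta (2010). We need only a local form of the classical theorem of Devroye & Wagner (1977). Working locally also closes a gap. JJK invoke uniform consistency on the whole support, but for a density bounded away from zero this fails at the edge of the support (see Zhao & Lai, 2020). Our paths stay away from the edge.

Among later works, Tobin & Zhang (2024) analyze the related density peaks algorithm. Arias-Castro & Qiao (2022) prove consistency of several hill-climbing methods for Morse densities. One of these is Max Shift, which moves to the highest point of a ball, and we use such a move as a comparison. Zhang & Chen (2026) treat a variant that takes a gradient step before each link. These results concern other algorithms, and we know of no other proof of the theorem of JJK.

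## 3. Algorithm

The definitions and algorithms in this section are those of JJK.

### 3.1. Basic Definitions

The sample $X_{[n]}$ consists of $n$ independent draws from a density $f$ with compact support $\mathcal X\subset\mathbb R^d$. Balls $B(x,r)$ are closed, $\mu$ is Lebesgue measure, and $v_d=\mu(B(0,1))$. We write $L_f(\lambda)=\{x\in\mathcal X:f(x)\ge\lambda\}$ for a level set and CC for connected component. A *local maximum* is an interior point $z$ of $\mathcal X$ such that $f\le f(z)$ near $z$.

**Definition 1.** Let $r_k(x)$ be the least $r$ for which $B(x,r)$ holds at least $k$ samples. The $k$-NN density estimate is
$$f_k(x)=\frac{k}{n\,v_d\,r_k(x)^d}.$$

### 3.2. Cluster-Cores

**Definition 2.** Fix $0<\beta<1$. A *cluster-core* is a set $M$ that is a CC of $L_f(\lambda)$ for $\lambda=(1-\beta)\max_M f$. We call $\lambda$ its level.

**Lemma 1.** *Distinct cluster-cores are disjoint.*

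*Proof.* If cores $M,M'$ with levels $\lambda\le\lambda'$ meet, then $M'\subseteq M$. Comparing maxima gives $\lambda'\le\lambda$, so $M=M'$. ∎

The cores are estimated by a variant of MCores (Jiang & Kpotufe, 2017). Let $G(\lambda)$ be the graph on the samples with $f_k\ge\lambda$ in which $x,x'$ are adjacent when $\|x-x'\|\le\min\{r_k(x),r_k(x')\}$.

**Algorithm 1 (MCores).** Visit the samples $x$ in decreasing order of $f_k$. Keep the CC of $x$ in $G((1-\beta)f_k(x))$ as an estimated core if it meets no set kept earlier.

### 3.3. Quickshift++

**Algorithm 2 (Quickshift++).** Link each sample outside the estimated cores to a nearest sample with strictly larger $f_k$. Assign each sample to the estimated core in which its chain of links ends.

Every chain ends in an estimated core, since $f_k$ increases along it and the samples maximizing $f_k$ lie in estimated cores.

## 4. Theoretical Analysis

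We keep the assumptions of JJK and their numbering. Let $M_1,\dots,M_C$ denote the cores of $f$.

**Assumption 1.** On $\mathcal X$, $f$ is continuously differentiable and $f\ge\lambda_0>0$.

**Definition 3 (Attraction Regions).** Let $\pi_x$ solve $\pi_x'=\nabla f(\pi_x)$ with $\pi_x(0)=x$. If there are several solutions, fix any one. Set
$$\mathcal A_i=\{x\in\mathcal X:\lim_{t\to\infty}\pi_x(t)\text{ exists and lies in }M_i\}.$$

By Lemma 1, these regions are disjoint.

**Assumption 2.** For some $R_0>0$ and all $i$, $M_i+B(0,R_0)\subseteq\mathcal A_i$.

The remaining assumptions concern level sets. Let $A^{\ominus\epsilon}$ be the set of points of $A$ at distance at least $\epsilon$ from $\partial A$.

**Assumption 3.** For every $\epsilon>0$ there is $\eta>0$ such that $L_f(\lambda)^{\ominus\epsilon}\subseteq L_f(\lambda')$ whenever $0<\lambda\le\lambda'\le\|f\|_\infty$ and $\lambda'-\lambda<\eta$.

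**Assumption 4.** For every $r>0$ there is $\sigma>0$ such that $\mu(B(x,r)\cap A)\ge\sigma$ whenever $x\in A$ and $A$ is a CC of a level set that is not contained in a core.

**Definition 4 ($(R,\rho)$-interior).** A point of $\mathcal A_i$ belongs to $\mathcal A_i^{(R,\rho)}$ if every path $\mathcal P$ from it to a point $y\in\partial\mathcal A_i$ satisfies
$$\sup_{x\in\mathcal P}\ \inf_{B(x,R)}f\ \ge\ \sup_{B(y,R)}f+\rho. \tag{1}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, together with one of the following:*

*(a) Assumptions 3 and 4 hold, and $\mu(\partial M_i)=0$ for all $i$;*

*(b) $\beta$ lies outside a certain countable set that depends only on $f$.*

*Let $0<R<R_0$ and $\rho,\delta>0$, and let $k=k(n)$ satisfy $k/\log n\to\infty$ and $k/n\to0$. For all sufficiently large $n$, the following holds with probability at least $1-\delta$. If Algorithm 1 returns sets $\widehat M_1,\dots,\widehat M_C$ with*
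$$M_i\cap X_{[n]}\subseteq\widehat M_i\subseteq M_i+B(0,R/4)\qquad(i=1,\dots,C), \tag{2}$$
*then, for every $i$, Quickshift++ assigns every sample in $\mathcal A_i^{(R,\rho)}$ to $\widehat M_i$.*

**Remark 1.** Case (a) is Theorem 2 of JJK with the two provisos of the introduction. Hypothesis (2) is theirs. Their printed conditions on $k$ are $\log^2n/k\to0$ and $n^{4/(4+d)}/k\to0$. The second ratio may be inverted by a misprint, since Jiang & Kpotufe (2017) have an upper bound of this order. We cover every $k$ allowed by the inverted reading, and every $k=o(n)$ allowed by the printed one.

### 4.1. Proof of Theorem 1

The first lemma is the only probabilistic step. It uses Chernoff's inequality: a binomial variable $N$ with mean $m$ satisfies $\Pr(|N-m|\ge\theta m)\le2e^{-\theta^2m/3}$ for $0<\theta\le1$.

**Lemma 2.** *If $K$ is a compact subset of the interior of $\mathcal X$, then $\sup_K|f_k-f|\to0$ in probability.*

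*Proof.* Put $h=(k/(nv_d))^{1/d}\to0$ and $u=f^{-1/d}$. Since $r_k/h=f_k^{-1/d}$ and $u$ is positive and continuous on $K$, it suffices to show that $\sup_K|r_k/h-u|\to0$ in probability.

Fix a small $\eta>0$. Uniformly in $z\in K$, the numbers of samples in the two balls $B(z,h(u(z)\pm\eta))$ are binomial with means $k(1\pm\eta/u(z))^d(1+o(1))$. By Chernoff's inequality, the smaller ball holds fewer than $k$ samples and the larger holds more, except with probability $4e^{-ck}$, where $c>0$ does not depend on $z$ or $n$. In that case $|r_k(z)/h-u(z)|\le\eta$.

Apply this at the $O(h^{-d})=O(n)$ points of an $\eta h$-net of $K$. As $r_k$ is 1-Lipschitz and $u$ is uniformly continuous, $\sup_K|r_k/h-u|\le3\eta$ for large $n$, except with probability $O(ne^{-ck})\to0$. ∎

The second lemma is the only use of (a) or (b).

**Lemma 3.** *Every local maximum $z\in\mathcal A_i$ is an interior point of $M_i$.*

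*Proof.* While $\pi_z$ is near $z$, we have $\int_0^t\|\pi_z'\|^2=f(\pi_z(t))-f(z)\le0$. So $\pi_z$ is constant and $z\in M_i$. Suppose that $z\in\partial M_i$. Then $f(z)$ equals the level $\lambda$ of $M_i$, since otherwise a ball around $z$ would lie in $M_i$.

(a) Take a ball $B$ centered at $z$ on which $f\le\lambda$. For $\lambda'<\lambda$, the CC of $z$ in $L_f(\lambda')$ is a neighborhood of $z$, so it lies in no core. By Assumption 4 it meets $B$ in volume at least $\sigma$. As $\lambda'\uparrow\lambda$, these compact connected sets decrease to a connected subset of $L_f(\lambda)$ containing $z$. Hence $\mu(B\cap M_i)\ge\sigma$. Since $\partial M_i$ is null, $B\cap M_i$ contains a ball $B(x,\epsilon)$. Then $x\in L_f(\lambda)^{\ominus\epsilon}$ and $f(x)=\lambda<\|f\|_\infty$, contrary to Assumption 3.

(b) The values of $f$ at local maxima form a countable set, because each is the maximum of $f$ on a ball with rational center and radius. This set contains $\lambda$ and, by Assumption 2, also $\max_{M_i}f$. Their ratio is $1-\beta$, which leaves only countably many possible $\beta$. ∎

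*Proof of Theorem 1.* It is enough to treat one $i$, with probability tending to one. The sets
$$K_r=\{x:\operatorname{dist}(x,\mathbb R^d\setminus\mathcal A_i)\ge r\},\qquad r>0,$$
are compact and lie in the interior of $\mathcal X$. By Lemma 3, the continuous function $x\mapsto\max_{B(x,R/4)}f-f(x)$ is positive on the compact set $K_R\setminus\operatorname{int}M_i$. So it is at least some $\tau>0$ there.

Put $\epsilon=\min\{\tau,\rho,\lambda_0\}/4$. By Lemma 2, with probability tending to one,
$$|f_k-f|\le\epsilon\quad\text{on }K_{R/2}. \tag{3}$$
Assume (2) and (3). The rest is deterministic.

*Step 1: a link from a sample $x\in K_R$ has length at most $R/2$.* Since $x$ has a link, (2) gives $x\notin M_i$. Let $w$ maximize $f$ on $B(x,R/4)$, and let $w'$ be a sample nearest to $w$. By (3), $f_k(w)\ge\lambda_0/2$, so
$$\|w'-w\|\le r_k(w)\le\big(2k/(nv_d\lambda_0)\big)^{1/d}\to0.$$
For large $n$, uniformly in $x$, we therefore have $w'\in B(x,R/2)\subseteq K_{R/2}$ and $f(w')\ge f(w)-\epsilon$. Hence
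$$f_k(w')\ge f(w)-2\epsilon\ge f(x)+2\epsilon>f_k(x).$$
The link from $x$ is thus no longer than $\|w'-x\|\le R/2$.

*Step 2: a chain $z_0\to\dots\to z_L$ with $z_0\in\mathcal A_i^{(R,\rho)}$ stays in $K_R$.* Otherwise, let $z_q$ be its first point outside $K_R$. By Step 1, the links up to $z_q$ have length at most $R/2$. So either $q=0$ or $z_0,\dots,z_q\in K_{R/2}$. In both cases, since $f_k$ increases along the chain and (3) holds,
$$f(z_p)\le f(z_q)+2\epsilon\qquad(p\le q).$$
Also $z_q\in\mathcal A_i\setminus K_R$, so some $y\in\partial\mathcal A_i$ is within $R$ of $z_q$. Every point $x$ of the polygonal path $z_0,\dots,z_q,y$ is within $R$ of some $z_p$ with $p\le q$. Thus
$$\inf_{B(x,R)}f\le f(z_p)\le f(z_q)+2\epsilon\le\sup_{B(y,R)}f+\rho/2,$$
which contradicts (1).

The chain therefore ends at a point of $K_R\subseteq\mathcal A_i$. That point lies in some $\widehat M_j$, and $\widehat M_j\subseteq\mathcal A_j$ by (2) and Assumption 2. Hence $j=i$. ∎

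## 5. Counterexamples

This section shows only that the two provisos cannot be dropped.

**Proposition 1.** *In each of the following settings, there are a density on $\mathbb R^2$ and parameters $\beta$, $R<R_0$ and $\rho$ for which Assumptions 1–4 hold and yet, with probability tending to one, (2) holds and a sample in $\mathcal A_1^{(R,\rho)}$ is assigned to $\widehat M_2$:*

*(i) $k=\lceil n/\log n\rceil$;*

*(ii) $k=\lceil cn\rceil$ for a small fixed $c>0$, and all cores have null boundary.*

Both choices of $k$ meet the printed conditions of JJK. The idea is to attach to a core a long comb of local maxima. A narrow ridge next to the comb carries a sample that is higher than all nearby samples but is missed by MCores.

*Proof.* **The density.** Let $T\subset[-1,0]$ be the Smith–Volterra–Cantor set, obtained by removing middle intervals of length $4^{-j}$ at stage $j\ge1$. It has positive measure near each of its points. Every interval of length $\ell\le1$ contains an interval of length $\gtrsim\ell^2$ that misses $T$.

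Let $\psi(t)$ be $0$ on $T$, $((t-a)(b-t)/(b-a))^2$ on each gap $(a,b)$, and $(t+1)^2$ for $t\le-1$. Then $\psi'$ is Lipschitz and $\psi\asymp\operatorname{dist}(\cdot,T)^2$ on $t\le0$. Choose a $C^2$ function $g$ with $g=1$ on $[-1,10]$, $g'<0$ on $[-2,-1)\cup(10,11)$, and $g(s)=(s-11)^2$ for $s\ge10.5$. Put
$$E(s,t)=g(s)+\begin{cases}(1+(s-11)^2)\,\psi(t),&t\le0,\\ e^{-1/t}+t^2(|s|-t^8)_+^{5/4},&t>0.\end{cases}$$
The support consists of $Q_1=[-2,13]\times[-3,1]$ and $Q_2=B(p,1)$, where $p=(0,3)$. Set
$$f=\exp(-3E^{7/8})\ \text{ on }Q_1,\qquad f(x)=\exp(8-6\|x-p\|^{7/4})\ \text{ on }Q_2.$$
We omit the normalizing constant from both $f$ and $f_k$. Assumption 1 holds because $E$ is $C^1$ and $\|\nabla E\|=O(\sqrt E)$.

Take $1-\beta=e^{-3}$, $\lambda_1=e^{-3}$, $\lambda_2=e^5$ and $M_i=Q_i\cap L_f(\lambda_i)$. Since $E>1$ on $\partial Q_1$, we have $\lambda_*:=\max_{\partial Q_1}f<\lambda_1$. The comb $\Gamma=[-1,10]\times T$ has positive area and lies in $\partial M_1$.

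**The cores.** On $Q_2$ the geometric claims below follow from radial symmetry. On $Q_1$, the following moves give $f$ a positive directional derivative:

- for $t\le0$, $s\ne11$ and $(s,t)\notin\Gamma$, moving $s$ toward $11$;
- for $t<-1$, raising $t$;
- for $t>0$, $|s|>t^8$ and $s\le10$, moving $s$ toward $0$;
- at all other points with $t>0$, lowering $t$, because $\partial_tE=t^{-2}e^{-1/t}+2t(|s|-t^8)_+^{1/4}(|s|-6t^8)$.

These moves stay in $Q_1$. The points they do not cover lie in $\Gamma\cup(\{11\}\times[-1,0])$, and these are connected to one another within $M_1$ along $[-1,11]\times T$. Every CC of a level set in $Q_1$ contains such a point, namely its highest. Hence $Q_i\cap L_f(\lambda)$ is connected for $\lambda\le\lambda_i$, and the cores are exactly $M_1$ and $M_2$.

**Assumption 2.** An ascent curve starting in $Q_1\cap\{f>\lambda_*\}$ stays there. Its limit set is connected and consists of critical points, which lie in $M_1$. We check that it converges. The half-plane $t\le0$ is invariant, and there $|s-11|$ and $t$ are monotone, the latter because it solves a time change of $t'=-\psi'(t)$. If $t>0$ forever, then $t\to0$. In that case either $s\le10$ at some time, after which $|s|$ is nonincreasing, or the limit set lies in $\{(10,0),(11,0)\}$.

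So $\mathcal A_1$ contains the open set $Q_1\cap\{f>\lambda_*\}$, and Assumption 2 holds. Moreover $f\le\lambda_*$ on $\partial\mathcal A_1$. With $\rho=(\lambda_1-\lambda_*)/4$ and $R$ small, this gives
$$Q_1\cap L_f(\lambda_1-\rho)\subseteq\mathcal A_1^{(R,\rho)}. \tag{4}$$

**Assumption 3.** No critical point is a local minimum: $f$ is lower in the gaps next to $\Gamma$, and on either side of $\{11\}\times[-1,0]$. So $f(x)-\min_{B(x,\epsilon)}f$ has a positive lower bound $\eta$ on the compact set $\{x:B(x,\epsilon)\subseteq\mathcal X\}$. This is the required $\eta$.

**Assumption 4.** For $x\in Q_i$ let $S(x)=Q_i\cap L_f(\min\{f(x),\lambda_i\})$. A CC of a level set that contains $x$ and lies in no core contains $S(x)$. By compactness, it suffices to bound $\mu(B(x,r)\cap S(x))$ below for $x$ near each $z\in Q_i$. If $z\notin M_i$, then $f$ exceeds $f(z)$ by a fixed amount on a subset of $B(z,r/2)$ of positive area. If $z\in M_i$, then $\mu(B(z,r/2)\cap M_i)>0$, since $z$ lies in $\Gamma$ or in the closure of $\operatorname{int}M_i$. Either fact gives the bound.

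**The sample.** Let $h=\sqrt{k/n}$, which is small in both settings. Implied constants below do not depend on $h$. For $x\in\mathcal X$, let $\bar r(x)\asymp h$ be the radius of the disc around $x$ with probability $k/n$, and let $\bar f(x)$ be the average of $f$ over that disc. Then $f/5\le\bar f\le f+O(h)$.

Changing this radius by $h^7$ changes the probability by a factor $1\pm\Theta(h^6)$. The net argument of Lemma 2 therefore shows that, except with probability $O(h^{-14})e^{-\Omega(nh^{14})}\to0$, we have $r_k=\bar r+O(h^7)$ on $\mathcal X$ and every point of $\mathcal X$ is within $h^7$ of a sample. We work on this event.

Any sample within $h^7$ of $x$ has $f_k=\bar f(x)+O(h^6)$. The samples within $h^7$ of a connected set are connected in $G(\lambda)$ whenever they are all vertices of it. No edge joins $Q_1$ to $Q_2$, and since $e^2/5>1$, all samples in $Q_2$ are higher than all samples in $Q_1$.

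**Hypothesis (2).** We have $f\le1-\Omega(|s-11|^{7/4})$ on $Q_1$, and $f\ge1-O(h^{7/4})$ within $O(h)$ of $(11,0)$. The peak of $Q_2$ behaves in the same way. So the first sample visited in $Q_i$ yields a CC $\widehat M_i$ of $G(\ell_i)$, where
$$\ell_i=\lambda_i-\Theta(h^{7/4}).$$

On $M_i$ we have $\bar f\ge\lambda_i-O(h^2)$. This is clear where $f\ge2\lambda_i$. On $\Gamma$ it holds because $E\le1+O(h^2)$ within $O(h)$ of $\Gamma$. On the rest of $M_i$ it holds because $\nabla f$ is uniformly Lipschitz nearby. Thus $\widehat M_i$ contains every sample of $M_i$. Also $f\ge\lambda_i-O(h)$ on $\widehat M_i$, which gives the upper inclusion in (2).

No further set is kept. Indeed, for a sample $x\in Q_i\setminus M_i$, the connected set $S(x)$ contains $x$ and $M_i$. On it $\bar f\ge f(x)/5$, whereas $(1-\beta)f_k(x)\le f(x)/19$. So the CC considered at $x$ meets $\widehat M_i$.

**The wrong link.** Let $W=[-1,1]\times[h^{1/7},1/2]$ and $\Delta=\lambda_1-\bar f$. On $Q_1\cap\{s\le10\}$ we have $\lambda_1-f\asymp E-1$, which gives three estimates.

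1. Within $O(h)$ of $\partial W$, $\Delta\gtrsim h^{2/7+5/4}\gg h^{7/4}$. Indeed, a fixed fraction of the averaging disc has $t\ge1/4$, or has both $t\gtrsim h^{1/7}$ and $|s|-t^8\gtrsim h$.
2. On $(Q_1\cap\{s\le9\})\setminus W$, $\Delta\gtrsim h^5$. If the center has $t>0$, a fixed fraction of the disc has $E-1\gtrsim h^{2+5/4}$. If it has $t\le0$, the disc contains a rectangle with sides $\gtrsim h$ and $\gtrsim h^2$ on which $\psi\gtrsim h^4$. Parts of the disc outside $Q_1$ only increase $\Delta$.
3. At $(0,h^{1/9})$, $\Delta=O(h^6)$, because the disc lies in $\{|s|\le t^8\}$, where $E-1=e^{-1/t}$.

Let $x^*$ maximize $f_k$ among the samples in $Q_1\cap\{s\le9\}$. By estimate 3, $f_k(x^*)\ge\lambda_1-O(h^6)$. So $x^*\in W$ by estimate 2. Also $f(x^*)\ge\lambda_1-O(h)$, so $x^*\in\mathcal A_1^{(R,\rho)}$ by (4).

By estimate 1, no edge of $G(\ell_1)$ crosses $\partial W$, so $x^*$ is in no estimated core. Every higher sample in $Q_1$ is at distance at least $8$ from $x^*$, while $Q_2$ has a sample within distance $3$. Hence $x^*$ links into $Q_2$ and is assigned to $\widehat M_2$. This proves (i).

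For (ii), fix $c$ small enough for the estimates above. They then hold with margins independent of $n$. Increase $\beta$ slightly. The thresholds $\ell_i$ and the cores change by arbitrarily little, so Assumptions 1–4, hypothesis (2) and the wrong link all persist. The boundaries of the new cores are level curves without critical points, and so are null. ∎

## 6. Conclusion

The guarantee for Quickshift++ follows from two facts: the density estimate is uniformly consistent on compact interior sets, and the local maxima of an attraction region are interior to its core. The level-set assumptions serve only to exclude a local maximum on the boundary of a core, which can occur for at most countably many $\beta$.
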